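# External Validity When Cause and Effect Trade Places: Transportability of Monotone Reversible Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations may obey the same law and run it in opposite directions, as when price determines quantity in one market and quantity determines price in another. Selection diagrams cannot express this kind of commonality. We study transportability in nonparametric models with latent confounding, where each population is acyclic and each reversed equation is smooth, invertible and monotone with known signs. Densities are positive, and every study records all observable variables. We show that experiments run in different directions are linked by a conservation law, and derive from it a criterion that can be checked in polynomial time. The criterion is sufficient for any collection of studies. It is also necessary when all experiments are available in the sources, or more generally when the populations with restricted experiments agree with the target and with one another on directions. A single confounded component may then require arbitrarily many sources, none of which can be dispensed with.

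*Key words and phrases:* External validity, causal ordering, reversible mechanisms, transportability, completeness.

## 1. Introduction: Shared Laws vs. Shared Directions

A demand curve relates price to quantity without saying which of the two is set first. A membrane relates voltage to current whichever of them the experimenter clamps. As Simon (1953) observed, direction belongs to the system in which a law is embedded. An investigator may therefore hold experimental findings on exactly the laws that govern a target population, obtained with those laws running the other way.

The theory of transportability does not cover this situation. Pearl and Bareinboim (2014) represent a commonality between populations as a variable whose assignment equation is unchanged. In the footnote introducing their Definition 4, they set aside populations that differ in causal direction, noting that a richer representation would be needed. Complete algorithms were subsequently given for one source (Bareinboim and Pearl, 2013), for several sources with limited experiments (Bareinboim and Pearl, 2014), and for arbitrary lists of experiments (Lee, Correa and Bareinboim, 2020; see Kivva et al., 2022, on positivity). All of them retain this notion of commonality. They split the target effect into factors and look for each factor in a single study. Kivva, Novik and Kiyavash (2026) show that do-calculus is incomplete when studies omit variables, a difficulty that does not arise here.

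Graphs with nodes for equations supply the missing representation (Simon, 1953; Blom, van Diepen and Mooij, 2021). Druzdzel and van Leijen (2001) discuss reversibility in Bayesian networks, and Mooij (2026) derives domain invariances from a separation criterion for equation graphs. To our knowledge, this literature contains no necessary and sufficient condition for transporting an effect across a reversal.

This paper gives such a condition for the monotone mechanisms of Definition 2. Each way of directing a confounded set of mechanisms is assigned a vector, its *signature*, read off the diagram. An effect is transportable if, for each of its components, the target's signature is a linear combination of the available ones. The converse holds in the data regime of Pearl and Bareinboim, with any number of fully experimental sources. It continues to hold when we add limited studies from populations whose directions agree with the target's and with one another's.

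Section 2 defines the models, and Section 3 presents three examples. Section 4 introduces signatures and proves the conservation law. Section 5 states and proves the criterion. A combinatorial lemma is proved in the Appendix.

## 2. Preliminaries: Mechanisms Without a Fixed Direction

### 2.1 Diagrams and Models

**Definition 1 (Mechanism diagram).** A mechanism diagram for a target population $*$ and sources $1,\dots,r$ consists of:

1. Finite sets $V$ of variables and $K$ of mechanisms. Mechanism $k$ *mentions* the variables in a set $N(k)\subseteq V$.
2. Bidirected arcs between mechanisms, marking possible confounding.
3. For each population $j$, a set $K_j\subseteq K$ and a bijection $o_j:K_j\to V$ with $o_j(k)\in N(k)$. We say that $k$ *produces* its *output* $o_j(k)$. The graph $G_j$, with arrows $v\to o_j(k)$ for $v\in N(k)\setminus\{o_j(k)\}$, is acyclic.
4. A sign $\sigma_{kw}=\pm1$ for each $w\in O(k)=\{o_j(k):k\in K_j\}$.

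A mechanism is *reversible* if $|O(k)|\ge2$. Otherwise its sign is $+1$. We write $N(B)=\bigcup_{k\in B}N(k)$.

**Definition 2 (Model).** A model has independent latent variables, whose laws do not depend on the population. The disturbance $U_k$ of mechanism $k$ consists of a private latent variable and any number of shared ones. Two mechanisms may share a latent variable only if an arc joins them.

1. A nonreversible mechanism is a measurable assignment of its output, given $U_k$ and the other variables it mentions.
2. A reversible mechanism is a measurable equation $f_k(v_{N(k)},U_k)=0$. The variables in $O(k)$ are real, and $f_k$ is continuously differentiable in them. For each $w\in O(k)$ we have $\sigma_{kw}\,\partial_wf_k>0$, and the equation has a solution in $w$ for all values of its other arguments.
3. In every population, each output has a strictly positive density given its parents and the shared latent variables. The reference measure is Lebesgue measure for the real variables in item 2, and any fixed $\sigma$-finite measure for the others.

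Population $j$ solves each $k\in K_j$ for $o_j(k)$. An intervention on a variable replaces the mechanism that produces it in that population. We call a value of all the latent variables a *unit*.

Disturbances may have any dimension, and nothing is assumed about how they enter. Mechanisms that differ between populations, in form or in the law of their disturbance, are distinct elements of $K$. An ordinary selection diagram is thus the case with no reversible mechanism, in which a variable has separate source and target mechanisms if an $S$-node points to it. In general, the union of the graphs $G_j$ may be cyclic.

### 2.2 What One Study Reveals

For $B\subseteq K_j$, the *inputs* of $B$ are the variables in $N(B)\setminus o_j(B)$. Let $q_j[B]$ be the density of the outputs of $B$ when all other variables are set by intervention. It is the expectation, over the shared latent variables, of the product of the densities in Definition 2. Identities between densities are understood almost everywhere.

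A *study* consists of a population $j$ and a possibly empty set of manipulated variables. It reveals $q_j[B]$, where the *active set* $B$ consists of the mechanisms left in place. Connectedness of sets of mechanisms always refers to arcs.

Let $A\subseteq B$ be connected. Adapting Shpitser and Pearl (2006), call $F$ a *hedge* for $A$ in the study if $A\subsetneq F\subseteq B$, the set $F$ is connected, and the output of each $k\in F\setminus A$ is mentioned by another mechanism of $F$. The study *isolates* $A$ if $A\subseteq B$ and there is no hedge.

**Lemma 1** (after Tian and Pearl, 2002). *If a study of population $j$ isolates $A$, it determines $q_j[A]$. Isolation can be tested in polynomial time.*

*Proof.* If no other mechanism of $B$ mentions $o_j(k)$, integrating that variable out of $q_j[B]$ gives $q_j[B\setminus\{k\}]$. By independence, $q_j[B]$ factorizes over the connected components of $B$. Order $B$ topologically. These two facts show that each component $B'$ satisfies
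$$q_j[B']=\prod_{k\in B'}q_j[B_{\le k}]/q_j[B_{<k}].$$
Now repeatedly pass to the component containing $A$, or remove a mechanism outside $A$ whose output no other remaining mechanism mentions. Neither step removes a member of a hedge, and the process stops only at $A$ or at a hedge. ∎

## 3. Inference Across Reversals: Motivating Examples

In each example, the mechanism producing $X$ in the target is confounded with all the others. Observation of the target alone therefore does not identify the effect.

**Example 1.** Let $X$ be log quantity and $Y$ log price, related by a decreasing demand curve that varies from market to market. In the source, prices are randomized. In the target, quantities are fixed and prices adjust. The price clearing quantity $x$ is at most $y$ exactly when demand at price $y$ is at most $x$. Hence
$$P^*(Y\le y\mid do(x))=P(X\le x\mid do(y)). \tag{3.1}$$
This inversion is folklore. A selection diagram cannot license it, since it must mark both $X$ and $Y$ as changed.

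**Example 2.** Let $k_1$ relate $X$ to $Z$ and $k_2$ relate $Z$ to $Y$. Both relations are increasing, and they are confounded with each other. The target runs $X\to Z\to Y$, while source 1 runs $X\leftarrow Z\leftarrow Y$. Inversion gives both $P^*(z\mid do(x))$ and $P^*(y\mid do(x))$. Yet, as Corollary 1 will show, all the experiments in source 1, together with the target's observations, do not determine the joint effect $P^*(z,y\mid do(x))$.

**Example 3.** Add a source 2 that runs $X\leftarrow Z\to Y$. It too is insufficient by itself. For each unit, however, the two relations define an increasing curve in $(x,z,y)$-space. As $x$ grows, the curve leaves the region $\{Z\le z,Y\le y\}$ through one of two faces, and each source observes one face:
$$
\begin{aligned}
P^*(Z\le z,Y\le y\mid do(x))={}&P_1(X\ge x,\,Z<z\mid do(y))\\
&+P_2(X\ge x,\,Y\le y\mid do(z)).
\end{aligned}\tag{3.2}
$$

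Here one confounded component is assembled from two populations by addition. In terms of densities, (3.2) gives the continuity equation $\partial_xq_*+\partial_yq_1+\partial_zq_2=0$. We next determine when relations of this kind are available.

## 4. Formalizing Transport Across Reversals

### 4.1 Components and Signatures

**Definition 3 (Transportability).** Let $X,Y\subseteq V$ be disjoint. The effect $P^*(y\mid do(x))$ is *transportable* from a collection of studies if any two models of the diagram, on the same state spaces, that agree on those studies also agree on the effect for almost every $x$.

Delete $X$ from $G_*$, and let $C$ be the set of target mechanisms that produce $Y$ or its ancestors in the remaining graph. The connected components of $C$ are the *components of the effect*. They give the factorization
$$P^*(y\mid do(x))=\int\prod_A q_*[A]\;dv_{o_*(C)\setminus Y}. \tag{4.1}$$

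Fix a component $A$. A variable is *internal* to $A$ if it is a target output of $A$, is not in $Y$, and is mentioned by no mechanism of $C\setminus A$. The other variables of $N(A)$ are *exposed*. Internal variables can be integrated out of their own factor in (4.1).

Every internal variable has a child in $G_*$ that is produced by $A$. Applying this to the topologically last member of a set of internal variables, and counting the producers of that set as well, gives:

> **(H)** Any $n\ge1$ internal variables are together mentioned by more than $n$ mechanisms of $A$.

Let $A_v$ be the set of mechanisms of $A$ that mention $v$. Let $\Lambda_v$ be $\mathbb R^{A_v}$ if $v$ is exposed, and its subspace of vectors with sum zero if $v$ is internal. Put $\Lambda=\bigotimes_{v\in N(A)}\Lambda_v$, with the standard inner product.

**Definition 4 (Signature).** Suppose $A\subseteq K_j$. The *role* of $v\in N(A)$ in population $j$ is either "input of $A$" or "produced by $k$," for some $k\in A_v$. Represent the first by the all-ones vector $\mathbf 1$ and the second by the unit vector $e_k$. Let $s_{jv}$ be the orthogonal projection of this vector on $\Lambda_v$. The *signature* of $A$ in population $j$ is
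$$s_j(A)=\bigotimes_{v\in N(A)}s_{jv}\in\Lambda .$$

By (H), $s_*(A)\neq0$. The signature of a source is zero if some internal variable is an input there. We write $\sigma_j=\prod_{k\in A}\sigma_{k,o_j(k)}$.

**Example 4.** In Examples 2 and 3, only $Z$ is mentioned twice, so only its factor matters. For the joint effect, $Z$ is exposed, and
$$s_*=(1,0),\qquad s_1=(0,1),\qquad s_2=(1,1).$$
Thus $s_*=s_2-s_1$. For the effect on $Y$ alone, $Z$ is internal, and projection gives $s_*=-s_1$.

### 4.2 The Conservation Law

Suppose that
$$s_*(A)=\sum_{j\in J}c_j\,s_j(A), \tag{4.2}$$
where $J$ is minimal under inclusion. No $s_j$ in the sum is zero, so the internal variables are outputs of $A$ throughout $J\cup\{*\}$. Let $\bar q_j$ be $q_j[A]$ with these variables integrated out.

Call a variable *moving* if its role varies over $J\cup\{*\}$, and *fixed* otherwise. Let $I_j$ be the set of moving inputs in population $j$, and put $\partial_I=\prod_{v\in I}\partial_v$.

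**Theorem 1 (Conservation law).** *In every model of Definition 2, a minimal relation (4.2) implies, in the weak sense,*
$$\sigma_*\,\partial_{I_*}\bar q_*=\sum_{j\in J}c_j\,\sigma_j\,\partial_{I_j}\bar q_j. \tag{4.3}$$
*Moreover, two models that agree on $\bar q_j$ for all $j\in J$ agree on $\bar q_*$.*

Two lemmas prepare the proof. The first shows that only reversible mechanisms are involved.

**Lemma 2.** *If $k\in A$ mentions a moving variable $v$, then $k$ produces $v$ in some population of $J\cup\{*\}$.*

*Proof.* Otherwise the vectors representing the distinct roles of $v$ are linearly independent. For exposed $v$ they lie in $\{\mathbf 1\}\cup\{e_l:l\ne k\}$, and for internal $v$ they are projections of vectors $e_l$ with $l\ne k$. Apply to factor $v$ of (4.2) a linear map that fixes $s_{*v}$ and annihilates the other roles. The result is a relation with fewer terms, contrary to minimality. ∎

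If nothing moves, then $J=\{j\}$, $c_j=1$ and $q_*[A]=q_j[A]$, so the theorem is immediate. Otherwise, let $W$ be the set of moving variables, and let $A^\circ=\{k_1,\dots,k_m\}$ be the mechanisms that mention them.

By Lemma 2, the mechanisms of $A^\circ$ are reversible and are differentiable in the moving variables they mention. They produce only moving variables, since a mechanism producing a fixed variable does so throughout $J\cup\{*\}$. The remaining mechanisms determine the fixed outputs from the fixed inputs and the unit, in the same way in all these populations. The tensor factors of the fixed variables are common and nonzero. We cancel them from (4.2) and work with $(A^\circ,W)$, for which (H) still holds.

A *matching* is an injection $o:A^\circ\to W$ with $o(k)\in N(k)$. It need not be acyclic. It has $p=|W|-m$ inputs and a signature $s(o)$, defined as above. Fix a numbering of $W$. If the tuple $I$ lists the inputs of $o$, let $\operatorname{sgn}(o,I)$ be the sign of the permutation $(o(k_1),\dots,o(k_m),I)$.

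Each $o_j$ is the only matching with its inputs. Indeed, if $o$ were another, a nontrivial cycle of the permutation $o_j\circ o^{-1}$ would be a directed cycle in $G_j$. In particular, $p\ge1$.

A *cycle* is an alternating real function $\omega$ of $p$-tuples of exposed variables of $W$ such that:

- **(a)** $\omega(I)=0$ unless $I$ lists the inputs of a matching;
- **(b)** $\sum_v\omega(v,I')=0$ for every $(p-1)$-tuple $I'$.

**Lemma 3.** *Under (H), every cycle has the form*
$$\omega(I)=\sum_{o\text{ with inputs }I}\operatorname{sgn}(o,I)\,\langle\lambda,s(o)\rangle \tag{4.4}$$
*for some $\lambda\in\bigotimes_{v\in W}\Lambda_v$.*

The proof is in the Appendix.

*Proof of Theorem 1.* Hold the unit and the fixed inputs constant, and put
$$M=\{v\in\mathbb R^W:f_k=0\text{ for all }k\in A^\circ\}.$$
For $j\in J\cup\{*\}$, solving the equations in causal order exhibits $M$ as a $C^1$ graph over $\mathbb R^{I_j}$. Let $\phi_j:\mathbb R^{I_j}\to M$ be this parametrization. Orient $M$ by the normal form $df_{k_1}\wedge\dots\wedge df_{k_m}$.

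For a smooth, compactly supported function $g$ of the exposed moving variables, set
$$\omega(I)=\int_M(\partial_Ig)\,dv_I ,$$
where $dv_I$ is the wedge product of the coordinates in $I$. The integrand has compact support on $M$, because the variables of $I_*$ are exposed. Stokes' theorem, applied to $(\partial_{I'}g)\,dv_{I'}$, gives (b).

On $M$, the form $dv_I$ is the orientation form multiplied by a positive function and by
$$\frac{df_{k_1}\wedge\dots\wedge df_{k_m}\wedge dv_I}{dv_W}=\sum_{o\text{ with inputs }I}\operatorname{sgn}(o,I)\prod_{k\in A^\circ}\partial_{o(k)}f_k .$$
This gives (a), so $\omega$ is a cycle. For $I=I_j$, the last sum has a single term, as does (4.4). Lemma 3 and (4.2) therefore yield
$$\operatorname{sgn}(o_*,I_*)\,\omega(I_*)=\sum_{j\in J}c_j\operatorname{sgn}(o_j,I_j)\,\omega(I_j).$$
The sign of $dv_{I_j}$ on $M$ is $\operatorname{sgn}(o_j,I_j)\sigma_j$, up to a factor common to all $j$. Hence
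$$\sigma_*\int(\partial_{I_*}g)\circ\phi_*=\sum_{j\in J}c_j\sigma_j\int(\partial_{I_j}g)\circ\phi_j . \tag{4.5}$$
These Lebesgue integrals are bounded uniformly over units. Multiply by any bounded measurable function $b$ of the exposed fixed outputs, and take expectations. This is the weak form of (4.3).

For uniqueness, take $g=g_0\prod_{v\in I_*}g_v(v)$, where $g_0$ is a test function of the exposed moving target outputs. Define
$$h(v_{I_*})=E\big[b\,g_0(\phi_*(v_{I_*}))\big].$$
This function is bounded and continuous.

We claim that $h\to0$ when any one coordinate $v\in I_*$ tends to infinity, the others being held constant. Since $v$ moves, it is an output for some $j\in J$. All variables in $I_j$ are exposed and different from $v$, so they remain bounded while $g_0\ne0$. By continuity of $\phi_j$, so does $v$. Thus the integrand eventually vanishes for each unit, and dominated convergence proves the claim.

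Now let $h$ and $h'$ come from two models that agree on the $\bar q_j$. For almost every value of the fixed inputs, (4.5) gives
$$\int(h-h')\prod_{v\in I_*}g_v'=0\quad\text{for all test functions }g_v.$$
Let each $g_v$ approach the indicator of an interval. The alternating sum of $h-h'$ over the corners of every box is then zero. Sending the upper endpoints to infinity, one at a time, gives $h=h'$. Since $b$ and $g_0$ are arbitrary, the models agree on $\bar q_*$. ∎

## 5. Transportability Across Reversals: A Criterion and Its Completeness

### 5.1 The Criterion

Call a source a *laboratory* if every study of it is available. Call the collection of studies *regular* if, among the target and the sources that are not laboratories, any two populations give the same output to each mechanism they share. We refer to these populations as *aligned*.

Laboratories may run their mechanisms in any directions. In particular, any number of laboratories together with an observational study of the target form a regular collection.

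**Theorem 2.** *Consider the models of Definition 2 and the condition*
$$s_*(A)\in\operatorname{span}\{s_j(A):\text{some available study of population }j\text{ isolates }A\} \tag{5.1}$$
*for every component $A$ of $P^*(y\mid do(x))$. The index $j$ may be the target.*

1. *For any collection of studies, the condition implies that the effect is transportable.*
2. *For a regular collection, the effect is transportable only if the condition holds.*
3. *The condition can be decided in time polynomial in the size of the diagram and the list of studies, with each laboratory counted as one entry.*

*Proof of parts 1 and 3.* Part 1 follows from Lemma 1, Theorem 1 and (4.1).

For part 3, a laboratory isolates $A$ exactly when it contains $A$, and Lemma 1 handles the other studies. Although $\Lambda$ may have exponential dimension, the inner products $\langle s_i,s_j\rangle=\prod_v\langle s_{iv},s_{jv}\rangle$ are rational numbers of polynomial length. Gaussian elimination on their Gram matrix decides (5.1) and supplies the coefficients $c_j$. ∎

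Part 2 is proved in Section 5.2. We first draw its consequences.

**Corollary 1 (Two populations).** *Suppose that one laboratory and an observational study of the target are available. The effect is transportable if and only if each component $A$ is either isolated in the target study, or contained in the laboratory with every change of role being of one of two kinds:*

1. *the variable is mentioned by only one mechanism of $A$;*
2. *the variable is internal and is mentioned by exactly two mechanisms of $A$, one producing it in each population.*

*Proof.* Nonzero product tensors are proportional exactly when their factors are. For an exposed variable, distinct roles give proportional vectors exactly when $|A_v|=1$. For an internal variable, an input gives zero, and the projections of distinct $e_k,e_l$ are proportional exactly when $|A_v|=2$. ∎

This proves the negative claims in Examples 2 and 3.

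**Corollary 2.** *For every $r\ge2$, there is an effect with a single component that is transportable from $r$ laboratories, but not from any $r-1$ of them together with target observations.*

*Proof.* Let $k_i$ mention $X$ and $Y_i$, for $i=1,\dots,r$, and join all mechanisms by arcs. In the target, $X$ has its own mechanism and each $k_i$ produces $Y_i$. In laboratory $j$, the variable $Y_j$ has its own mechanism, $k_j$ produces $X$, and every other $k_i$ produces $Y_i$. The effect on $(Y_1,\dots,Y_r)$ has one component, which has a hedge in the target. The signatures are $s_*=\mathbf 1$ and $s_j=e_j$ in $\mathbb R^r$. ∎

When no mechanism is reversible, every collection is regular, and (5.1) says that each component is isolated by some study. This is the condition of Lee, Correa and Bareinboim (2020). The counterexamples below add the following.

**Corollary 3.** *Without reversals, that condition remains necessary for real-valued variables, even if every structural function is assumed smooth and strictly monotone in each observed parent, with prescribed signs.*

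Pearl and Bareinboim (2014, Section 6) suggest that monotonicity may license additional transport. For this form of monotonicity, it does so only across a reversal. Hoderlein et al. (2016) found a related failure of identification for monotone instruments.

### 5.2 Proof of Necessity

Suppose that the collection is regular and (5.1) fails for $A$. Choose $\lambda\in\Lambda$ orthogonal to the span in (5.1), with $\langle\lambda,s_*\rangle\ne0$. Its coordinates $\lambda_c$ are indexed by the maps $c$ that choose a mechanism $c(v)\in A_v$ for each $v\in N(A)$.

We construct two models, with all variables real, that agree on every available study and differ on the effect.

**Step 1: A baseline model and its perturbations.** Let $L$ be the logistic distribution function, and put
$$H(s)=\tfrac12\{L(s)+L(s+\pi)\},\qquad \ell_k=\sum_{v\in N(k)}a_{kv}\,v .$$
The coefficients $a_{kv}$ are nonzero, with sign $\sigma_{kv}$ for $v\in O(k)$ and any desired signs otherwise. Their magnitudes are chosen in Step 4.

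In the baseline model, mechanism $k$ is the equation $H(\ell_k)=\xi_k$, with the $\xi_k$ independent and uniform on $(0,1)$. This is a linear model with independent errors. Write $D_{jk}=\sigma_{k,o_j(k)}\partial_{o_j(k)}$. Then
$$q_j[B]=\prod_{k\in B}p_{jk},\qquad p_{jk}=D_{jk}H(\ell_k)>0 .$$

Call a smooth function $\psi$ of the variables $N(k)$ *admissible* for $k$ if $|\psi|+|\nabla\psi|$ is at most a constant times $H'(\ell_k)$. Suppose we are given finitely many connected sets $F_\alpha\supseteq A$, possibly repeated, and real admissible functions $\psi_{k\alpha}$ for $k\in F_\alpha$. We claim that, for small $\varepsilon>0$, there is a model with densities $\tilde q_j[B]$ satisfying
$$\tilde q_j[B]-q_j[B]=\varepsilon\sum_{\alpha:F_\alpha\subseteq B}\ \prod_{k\in F_\alpha}D_{jk}\psi_{k\alpha}\prod_{k\in B\setminus F_\alpha}p_{jk} \tag{5.2}$$
for all $j$ and all $B\subseteq K_j$.

The construction uses the parity device of Shpitser and Pearl (2006). For each $\alpha$, place independent fair signs on the arcs of a spanning tree of $F_\alpha$. Let $\eta_{k\alpha}$ be the product of the signs at $k$, an empty product being 1. Replace $H(\ell_k)$ by
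$$\Phi_k=H(\ell_k)+\sum_{\alpha:k\in F_\alpha}\varepsilon^{1/|F_\alpha|}\,\eta_{k\alpha}\psi_{k\alpha}.$$
By admissibility, for small $\varepsilon$ each derivative $\partial_v\Phi_k$ has the sign of $a_{kv}$, and $\Phi_k$ maps each coordinate line onto $(0,1)$. The equations $\Phi_k=\xi_k$ therefore define a model, with $\tilde q_j[B]=E\prod_{k\in B}D_{jk}\Phi_k$.

Expand this product. The expectation of $\prod_{k\in T}\eta_{k\alpha}$ is zero unless $T$ is empty or equals $F_\alpha$. Since all the $F_\alpha$ overlap, a surviving term involves at most one $\alpha$. This proves (5.2).

The real part of a product of complex admissible functions is a finite sum of products of real ones. We may thus use complex functions in (5.2) and take the real part of the right-hand side.

**Step 2: A perturbation invisible in the laboratories.** For exposed $v$, let $\gamma_v$ be a real, smooth, compactly supported function, to be chosen in Step 4. For internal $z$, put $\gamma_z(z)=z$. Let $\chi\ge0$ be smooth and compactly supported, and equal to 1 near the supports of the exposed $\gamma_v$. For $k\in A$, define the admissible functions
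$$\psi_{kc}=\prod_{v\in N(k)}\chi(v)\prod_{v:\,c(v)=k}\gamma_v(v).$$
For every population $j$ containing $A$, we claim that
$$
\begin{aligned}
R_j[\gamma]&:=\sum_c\lambda_c\prod_{k\in A}D_{jk}\psi_{kc}\\
&=\sigma_j\langle\lambda,s_j\rangle\prod_{z\text{ internal}}\chi(z)^{|A_z|}\prod_{\substack{v\text{ exposed}\\ v\in o_j(A)}}\gamma_v'(v)\prod_{\substack{v\text{ exposed}\\ v\notin o_j(A)}}\gamma_v(v).
\end{aligned}\tag{5.3}
$$

To see this, collect the factors involving one variable $v$ and view their product as a vector indexed by $c(v)$. Put $d=|A_v|$. If $v$ is an input, the vector is $\chi^d\gamma_v\mathbf 1$. If $k$ produces $v$, it is
$$\chi^d\gamma_v'\,e_k+\chi^{d-1}\chi'\gamma_v\,\mathbf 1 .$$
For exposed $v$, these reduce to $\gamma_v\mathbf 1$ and $\gamma_v'e_k$. For internal $v$, multiples of $\mathbf 1$ are annihilated by $\lambda$, and $\gamma_v'=1$. This proves (5.3).

The identity also holds for complex exposed $\gamma_v$ with the same supports. A laboratory containing $A$ isolates it, so there $R_j[\gamma]=0$ for every such $\gamma$.

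**Step 3: Concealment from the aligned studies.** By the choice of $H$, we have $\int H'(t)e^{it}\,dt=0$. Hence
$$\rho(s)=e^{-is}\int_{-\infty}^sH'(t)e^{it}\,dt$$
satisfies $|\rho|\le\min(H,1-H)$, which is at most a constant times $H'$. Also $\rho'+i\rho=H'$.

Let $F$ be a hedge for $A$ in a study of an aligned population. For $k\in F\setminus A$, let $t_k$ be its output there, and put $u_k=\exp(ia_{kt_k}t_k)$. The variables $t_k$ are distinct. We assign the conjugate $\bar u_k$ to another part of $F$, as follows.

- If $t_k\in N(A)$, then $t_k$ is a target input of $A$ and so is exposed. Multiply $\gamma_{t_k}$ by $\bar u_k$. Let $\gamma^F$ be the result of all these multiplications.
- Otherwise, choose another mechanism $n(k)\in F\setminus A$ that mentions $t_k$. One exists because $F$ is a hedge.

For $k\in F\setminus A$, define the admissible function
$$\psi_k^F=\rho(\ell_k)\,u_k\prod_{l:\,n(l)=k}\bar u_l .$$
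For each population $j$ containing $F$, put
$$T_j^F=R_j[\gamma^F]\prod_{k\in F\setminus A}D_{jk}\psi_k^F .$$
Also put $T_j^A=R_j[\gamma]$.

In a laboratory, $T_j^F=0$ by Step 2. In an aligned population, $k$ produces $t_k$, and $D_{jk}\{\rho(\ell_k)u_k\}=p_{jk}u_k$. Every $u_k$ then cancels against its conjugate, leaving
$$T_j^F=R_*[\gamma]\prod_{k\in F\setminus A}p_{jk}. \tag{5.4}$$

Let $\mathcal F$ consist of $A$ and all its hedges in available studies of aligned populations. Define $\mu(A)=1$ and, for the other $F\in\mathcal F$,
$$\mu(F)=-\sum_{F'\in\mathcal F,\ F'\subsetneq F}\mu(F').$$
Step 1 supplies a model with
$$\tilde q_j[B]-q_j[B]=\varepsilon\sum_{F\in\mathcal F,\ F\subseteq B}\mu(F)\,\operatorname{Re}T_j^F\prod_{k\in B\setminus F}p_{jk}. \tag{5.5}$$
This difference vanishes in laboratories, and in every study whose active set does not contain $A$.

Consider an available aligned study whose active set $B$ contains $A$. Its signature is $s_*$, so it cannot isolate $A$. By regularity, the members of $\mathcal F$ inside $B$ are exactly $A$ and its hedges in this study. A union of these hedges is again a hedge, so there is a largest one. By (5.4), the difference (5.5) is a multiple of the sum of $\mu(F)$ over the members of $\mathcal F$ inside that largest hedge. This sum is zero by the definition of $\mu$. The two models thus agree on every available study.

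**Step 4: The effect changes.** Since $A$ is a component of $C$, it is the only member of $\mathcal F$ contained in $C$. Therefore
$$\tilde q_*[C]-q_*[C]=\varepsilon R_*[\gamma]\prod_{k\in C\setminus A}p_{*k}. \tag{5.6}$$

Let $E$ be the set of exposed target outputs of $A$, let $I$ be the set of all its target inputs, and put $T=Y\cup(I\setminus X)$. Run the baseline mechanisms of $C\setminus A$ with $X$ and the outputs of $A$ held at given values. Each $w\in T$ then takes a value $V_w$ that is a linear function of $(v_E,x)$ plus noise. Internal variables do not enter.

Every $v\in E$ either belongs to $Y$ or is mentioned by a mechanism of $C\setminus A$. In the second case, follow a directed path through that mechanism toward $Y$, stopping at $Y$ or just before re-entering $A$. The path ends in $T$. In both cases, the coefficient of $v$ in some $V_w$ is a nonzero polynomial in the edge coefficients $-a_{ku}/a_{k,o_*(k)}$. Choose the $a_{ku}$, with their prescribed signs, so that none of these polynomials vanishes.

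Let $\beta_v(\theta)$ be the coefficient of $v$ in $\sum_{w\in T}\theta_wV_w$. Each $\beta_v$ is a nonzero linear form in $\theta$. By (5.3) and (5.6), the difference between the two models' values of $\mathbb E^*[e^{i\theta_Y\cdot Y}\mid do(x)]$ is a nonzero constant times
$$\Delta(x)=\int\prod_{v\in E}\gamma_v'(v)\ \mathbb E\Big[e^{i\theta_Y\cdot V_Y}\prod_{w\in I}\gamma_w(V_w)\Big]\,dv_E ,$$
where $V_w=x_w$ for $w\in X$. This expression does not involve $\chi$.

For $v\in E$, fix a nonzero bump function $\gamma_v\ge0$. Let $\gamma_w$ converge boundedly and pointwise to $e^{i\theta_ww}$ for $w\in I\setminus(X\cup Y)$, and to 1 for the other $w\in I$. Then
$$\Delta(0)\longrightarrow\varphi(\theta)\prod_{v\in E}\Big\{-i\beta_v(\theta)\int\gamma_v(t)e^{i\beta_v(\theta)t}\,dt\Big\},$$
where $\varphi$ is the characteristic function of the noise in $V_T$. The limit is nonzero for small $\theta$ outside the hyperplanes $\beta_v=0$.

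Hence $\Delta(0)\ne0$ for some compactly supported functions $\gamma_w$. By multilinearity they can be taken real. Fix them, then choose $\chi$, and finally $\varepsilon$. Since $\Delta$ is continuous, the two effects differ for all $x$ near 0. This proves part 2 of Theorem 2.

Both models are smooth and strictly monotone in every observed parent, with signs that were ours to prescribe. This also proves Corollary 3. ∎

## 6. Conclusions

A difference in causal direction does not by itself prevent generalization. For monotone reversible mechanisms, experiments in different directions measure the flux of the same random surface through different faces. Signatures record which of these measurements determine which others. For regular collections of studies, they settle transportability before any data are collected, and they show which additional laboratory would repair a failure.

The results have limits. If a source with reversed directions offers only some of its experiments, we have proved the criterion sufficient but not necessary. The counterexamples use real-valued variables, so prescribing a finite range for some variable might license more. We have not treated conditional effects, feedback within a population, or mechanisms that increase for some units and decrease for others. Finally, the claim that a relation survives reversal is a substantive assumption, which must be defended in each application.

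## Appendix

*Proof of Lemma 3.* The argument eliminates leading terms, in the manner of the construction of bases for the homology of matroid complexes (Björner, 1992). Write $\omega^\lambda$ for the right-hand side of (4.4). Because $\lambda\in\bigotimes_v\Lambda_v$, its inner product with a signature can be computed using the unprojected vectors $\mathbf 1$ and $e_k$.

*Each $\omega^\lambda$ is a cycle.* Property (a) is immediate. In the sum in (b) we may also include internal $v$, since their terms vanish. Expand the factor $\mathbf 1$ at $v$ as $\sum_{k\in A_v}e_k$, so that the terms are indexed by triples $(v,o,k)$. Pair such a triple with $(o(k),o',k)$, where $o'$ agrees with $o$ except that $o'(k)=v$. Paired terms have the same tensor and opposite signs. This proves (b).

Give a set of variables the weight $\sum2^{\text{number of }v}$, so that distinct sets have distinct weights. Let $\omega\ne0$ be a cycle, and let $I$ be the heaviest set in its support. We will find $\lambda$ such that $\omega^\lambda(I)=\pm1$ and every other set in the support of $\omega^\lambda$ is lighter. Subtracting a multiple of $\omega^\lambda$ and repeating then proves the lemma.

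Choose a matching $o$ with inputs $I$. Draw an arrow $v\to o(k)$ whenever $k$ mentions $v\ne o(k)$.

*Every $v\in I$ reaches an exposed output with a smaller number.* Apply (b) to $I\setminus\{v\}$. Some other set $(I\setminus\{v\})\cup\{w\}$ lies in the support, and $w$ precedes $v$ because $I$ is heaviest. By (a), this is the input set of a matching $o'$. Starting from $v$, iterate the injective partial map $o\circ o'^{-1}$. The sequence cannot repeat, because $v$ is not an output of $o$. It follows arrows and stops at the only output of $o$ that is not an output of $o'$, namely $w$.

*Every internal variable reaches an exposed output.* Otherwise let $Z$ be the nonempty set of those that do not. Every mechanism mentioning a variable of $Z$ has its output in $Z$. At most $|Z|$ mechanisms therefore mention $Z$, contrary to (H).

For each $v\in W$, let $r(v)$ be the lowest-numbered exposed output reachable from $v$, allowing paths of length zero. Call $v$ a *root* if $r(v)=v$. For any other $v$, choose the first arrow $v\to o(n(v))$ of a shortest path to $r(v)$. Its head has the same value of $r$ and is closer to it. The chosen arrows thus form a forest directed toward the roots.

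Define $\lambda=\bigotimes_v\lambda_v$ by
$$\lambda_v=\begin{cases}e_{o^{-1}(v)}&\text{if }v\text{ is a root},\\ e_{n(v)}&\text{if }v\in I,\\ e_{o^{-1}(v)}-e_{n(v)}&\text{otherwise.}\end{cases}$$
Internal variables fall under the third case, so $\lambda_v\in\Lambda_v$ for all $v$. Also $\langle\lambda,s(o)\rangle=1$.

Suppose that $o'\ne o$ is a matching with $\langle\lambda,s(o')\rangle\ne0$. Under $o'$, a variable $v$ can be produced only by $o^{-1}(v)$ or $n(v)$, and only roots and members of $I$ can be inputs. Each mechanism therefore keeps its output in the same tree, and each tree has as many inputs under $o'$ as under $o$.

Since $o'\ne o$, some $v$ is produced by $n(v)$. The next variable toward the root has then lost its producer. If it is not the root, it must in turn be produced by the next mechanism on the path. Continuing, we find that the root is an input of $o'$.

The inputs of $o'$ thus arise from $I$ by replacing, in one or more trees, one member $v$ of $I$ by $r(v)$. Each $r(v)$ precedes $v$, so this set is lighter than $I$, as required. ∎
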